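# On the memory of proximal point methods for an infinite family of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods which meet the members of an infinite family of equilibrium problems in an unknown order, each member infinitely often, and take one proximal step per iteration. In $\mathbb R^d$ we allow arbitrary linear combinations of stored vectors, with coefficients depending in any way on the inner products observed so far. We first prove that a deterministic method of this kind must store at least $d-2$ vectors in order to approach the common solutions in all cases, even when the problems are linear inequalities. On the other hand, $d$ vectors suffice. Then we show that randomization removes the dependence on the dimension. For each fixed order, a hybrid method with six stored vectors almost surely converges strongly to the generalized projection of the initial point onto the common solution set. This holds in separable, uniformly convex and uniformly smooth Banach spaces, for pseudo-monotone, uniformly undermonotone bifunctions which have a common solution and satisfy standard convexity and weak closedness conditions. Both results count vectors only: real numbers are stored freely and compared exactly.

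*2020 Mathematics Subject Classification.* 90C25, 90C33, 47J25, 90C60.

*Key words and phrases.* Equilibrium problem, hybrid projection method, memory lower bound, proximal point method, randomized algorithm.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, let $J:E\to E^*$ be its normalized duality mapping, and let $K\subset E$ be nonempty, closed and convex. The equilibrium problem of a bifunction $f:K\times K\to\mathbb R$ asks for a point of
$$S(f;K)=\{x\in K: f(x,y)\ge0\ \text{ for all }y\in K\}.$$
The problem originates in the work of Fan [6] and of Blum and Oettli [3]. A proximal step for $f$ at $x\in E$, with parameter $\lambda>0$, returns the point $z\in K$ satisfying
$$f(z,y)+\lambda\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall y\in K.\tag{1.1}$$
This form of the proximal point method [18] was analyzed by Moudafi [16] for monotone bifunctions, by Iusem and Sosa [10] for pseudo-monotone ones, and by Iusem and Nasri [9] in Banach spaces.

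Khatibzadeh and Mohebbi [12] considered a sequence $\{f_k\}$ of bifunctions, with one proximal step for $f_k$ at iteration $k$. They sought a point of $S=\bigcap_kS(f_k;K)$ while adding only a cheap correction to each step. Their Halpern and hybrid methods store two vectors and converge strongly under the condition
$$z^n\rightharpoonup z\ \text{ and }\ \limsup_{n\to\infty}f_{k_n}(z^n,y)\ge0\ \ \forall y\in K\quad\Longrightarrow\quad z\in S,\tag{1.2}$$
imposed on every subsequence $\{f_{k_n}\}$. This condition is restrictive. Applied to constant sequences, it forces $S(f;K)=S$ for every $f$ which occurs infinitely often.

We call $\{f_k\}$ *recurrent* if each of its members occurs infinitely often. This is the natural assumption for a family of different problems whose order is not under our control. We ask whether some cheap correction works for all recurrent sequences.

Several partial answers are known. The hybrid scheme of [8, 19, 11] handles countably many constraints if each returns with bounded gaps (see Combettes [5]). Kolobov, Reich and Zalas [13] allow arbitrary recurrent orders in feasibility problems with an interior point condition. The shrinking projection method [20] needs neither restriction, and Uba [21] recently applied it to countable families of monotone equilibrium problems in any recurrent order. However, that method keeps every half-space it has produced.

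The negative results known to us are of two kinds. Examples such as that of Kopecká and Müller [14] defeat one particular iteration. The lower bounds of Marsden, Sharan, Sidford and Valiant [15], Blanchard [2], and Yu and Blanchard [22] count bits, and show that a small memory slows an algorithm down. Here we count vectors, and the issue is whether convergence is possible at all.

Our methods learn about $f_k$ only through one proximal step. In particular, they are not told which member of the family it is. We prove the following.

a) A deterministic method in $\mathbb R^d$ which works with linear combinations and inner products of $m\le d-3$ stored vectors (Definition 3.1) fails on some consistent recurrent sequence of linear inequalities (Theorem 5.4). The definition covers Halpern, hybrid, inertial and averaged methods, with parameters adapted in any way to the observed inner products.

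b) This bound is sharp up to two vectors, since $d$ vectors suffice (Proposition 3.2).

c) A randomized method with six vectors converges strongly with probability one, for each fixed recurrent sequence with $S\ne\varnothing$ (Theorem 6.4). Here $E$ is separable, and each bifunction satisfies the hypotheses used for finite families in [12, Corollary 6.6], with a common undermonotonicity constant. Condition (1.2) is not needed.

The method in c) keeps a growing list of real numbers and tests them for equality. It shows what randomization makes possible, and we make no claim about its speed.

We borrow a few ideas from other areas. Moving a sequence of low-dimensional subspaces into one small space by successive isometries is due to Argue, Gupta and Guruganesh [1]. The recursion in Lemma 4.2 is that of the work function in online algorithms [4]. Testing equality of vectors with a random functional goes back to Freivalds [7]. The use of recurring data as a substitute for memory appears in inductive inference [17].

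Section 2 collects preliminaries. Section 3 defines the class of methods, and Section 4 contains three geometric lemmas. The lower bound is proved in Section 5, and the randomized method is treated in Section 6. Section 7 gives an example.

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$2\langle v-z,Jz-Jx\rangle=\phi(v,x)-\phi(v,z)-\phi(z,x).\tag{2.1}$$
The mapping $J$ is uniformly continuous on bounded sets. In a Hilbert space, $J$ is the identity and $\phi(x,y)=\|x-y\|^2$.

**Proposition 2.1** ([11]). (i) *If $\phi(x^k,y^k)\to0$ and one of the two sequences is bounded, then $\|x^k-y^k\|\to0$.*

(ii) *If $C\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $P_Cx$ on $C$, called the generalized projection of $x$. It satisfies $\langle v-P_Cx,Jx-JP_Cx\rangle\le0$ for all $v\in C$.*

We use the following conditions on a bifunction $f$.

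- $A_1$: $f(x,x)=0$ for all $x\in K$.
- $A_2$: each $f(\cdot,y)$ is upper semicontinuous.
- $A_3$: each $f(x,\cdot)$ is convex and lower semicontinuous.
- $A_4$ (pseudo-monotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $A_5$ ($\theta$-undermonotonicity, $\theta\ge0$): $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$ for all $x,y\in K$.
- $A_6$: if $z^n\in K$, $z^n\rightharpoonup z$ and $\limsup_nf(z^n,y)\ge0$ for all $y\in K$, then $z\in S(f;K)$.

Condition $A_6$ is (3.2) of [12]. It concerns a single bifunction, and it follows from $A_2$ in finite dimension.

**Proposition 2.2** ([9]; see [12, Proposition 2.4]). *If $f$ satisfies $A_1$–$A_3$ and $A_5$, and $\lambda>\theta$, then for each $x\in E$ there is exactly one $z\in K$ satisfying (1.1).*

We denote this point by $T_fx$. We also put
$$H(x,z)=\{v\in E:\phi(v,z)\le\phi(v,x)\},$$
which is a closed half-space or all of $E$.

**Lemma 2.3.** (i) *Under $A_1$–$A_5$, the set $S(f;K)$ is closed and convex, and $S(f;K)\subset H(x,T_fx)$ for all $x\in E$.*

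(ii) *If $f$ satisfies $A_1$–$A_3$ and is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in K$, then it satisfies $A_4$–$A_6$ with $\theta=0$.*

*Proof.* Assume $A_1$–$A_3$, and let $z\in K$ satisfy $f(y,z)\le0$ for all $y\in K$. For $y_t=ty+(1-t)z$ with $0<t<1$, we have $0=f(y_t,y_t)\le tf(y_t,y)$. Dividing by $t$ and letting $t\to0$ gives $z\in S(f;K)$.

(i) By this observation and $A_4$, we have $S(f;K)=\bigcap_{y\in K}\{z\in K:f(y,z)\le0\}$, which is closed and convex. If $v\in S(f;K)$, then $f(T_fx,v)\le0$. Now (1.1) and (2.1) give $v\in H(x,T_fx)$.

(ii) Only $A_6$ needs proof. Under its hypothesis,
$$f(y,z)\le\liminf_nf(y,z^n)\le-\limsup_nf(z^n,y)\le0$$
for all $y\in K$, and the observation applies. □

## 3. Methods with finitely many stored vectors

In Sections 3–5 all spaces are real Hilbert spaces. An *isometry* is a linear map which preserves norms and need not be onto.

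**Definition 3.1.** A *deterministic method with $m$ vectors* starts from a prescribed list $v^0=(v^0_1,\dots,v^0_m)$ of vectors. At iteration $k\ge0$ it holds a list $v^k$ and does the following.

1. It chooses $\lambda_k>0$ and two linear combinations of $v^k_1,\dots,v^k_m$, the *query* $x^k$ and the *output* $u^k$.
2. It receives $z^k=T_{f_k}x^k$, computed with the parameter $\lambda_k$.
3. It forms a list $v^{k+1}$ of $m$ linear combinations of $v^k_1,\dots,v^k_m,z^k$.

Let $\Gamma_j$ be the Gram matrix of $(v^j_1,\dots,v^j_m,z^j)$. The number $\lambda_k$ and the coefficients in 1 are arbitrary functions of $(\Gamma_0,\dots,\Gamma_{k-1})$. The coefficients in 3 are arbitrary functions of $(\Gamma_0,\dots,\Gamma_k)$. The method *solves* $\{f_k\}$ if $\operatorname{dist}(u^k,S)\to0$.

No continuity or computability is required, and the method may remember every number it has seen. The following upper bound is the usual shrinking projection argument [20].

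**Proposition 3.2.** *Let $\theta\ge0$. There is a deterministic method with $d$ vectors which solves every recurrent sequence in $\mathbb R^d$ satisfying $A_1$–$A_5$ and $S\ne\varnothing$.*

*Proof.* Keep the standard basis as the list, so that $\Gamma_k$ contains the coordinates of $z^k$. Fix $\lambda>\theta$, and put $x^0=0$ and $u^k=x^k$. Let $x^{k+1}$ be the point of least norm in $\bigcap_{j\le k}H(x^j,z^j)$.

These sets decrease and contain $S$. Hence $\{x^k\}$ is bounded and $\|x^l-x^k\|^2\le\|x^l\|^2-\|x^k\|^2$ for $l\ge k$, so $\{x^k\}$ converges. Since $\|x^{k+1}-z^k\|\le\|x^{k+1}-x^k\|$, the sequence $\{z^k\}$ has the same limit. Apply (1.1) and $A_2$ along the occurrences of a member $f$. This shows that the limit belongs to $S(f;K)$. □

For the lower bound, $K$ is the whole space. A *cut* is a pair $(\nu,\beta)$ with $\|\nu\|=1$ and $\beta\in\mathbb R$, or the *trivial cut* $(0,-1)$. We identify it with the set $C=\{x:\langle\nu,x\rangle\ge\beta\}$ and with the monotone bifunction
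$$f_C(x,y)=\tfrac12\operatorname{dist}(y,C)^2-\tfrac12\operatorname{dist}(x,C)^2.\tag{3.1}$$
This bifunction satisfies $A_1$–$A_6$, its solution set is $C$, and
$$T_{f_C}x=x+\frac{\max\{\beta-\langle\nu,x\rangle,0\}}{1+\lambda}\,\nu.\tag{3.2}$$
An iteration with the trivial cut is called *idle*.

The rules of a method involve only Gram matrices. Extending them arbitrarily if necessary, we may run the method in any Hilbert space, from any list with the Gram matrix of $v^0$. For a run on the cuts $(\nu_k,\beta_k)$, put
$$M_k=\operatorname{span}v^k,\qquad V_k=M_k+\mathbb R\nu_k.$$
Then $M_{k+1}\subset V_k\cap V_{k+1}$ and $\dim V_k\le m+1$.

**Lemma 3.3.** *Consider a finite or infinite run on cuts.*

(i) *Let $U_k$ be isometries from $V_k$ into a common Hilbert space, with $U_{k+1}=U_k$ on $M_{k+1}$. Then the run from $U_0v^0$ on the cuts $(U_k\nu_k,\beta_k)$ has the same Gram matrices as the given run. At iteration $k$, its query is $U_kx^k$, its output is $U_ku^k$, and its new list is $U_kv^{k+1}$.*

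(ii) *Suppose that at some idle iterations $k$ the trivial cut is replaced by a cut containing $x^k$. Then the lists, queries and outputs do not change.*

*Proof.* Suppose that the second run in (i) reaches iteration $k$ with the list $U_kv^k$ and the same earlier Gram matrices. It chooses the same parameter and coefficients, and by (3.2) it receives $U_kz^k$. Thus it sees $\Gamma_k$ and forms $U_kv^{k+1}=U_{k+1}v^{k+1}$. This proves (i) by induction. In (ii), the answer is $z^k=x^k$ both before and after the replacement. □

Call a method *universal in $\mathbb R^d$* if it solves every recurrent sequence of cuts in $\mathbb R^d$ with $S\ne\varnothing$. By Lemma 3.3(i), it then does so in every $d$-dimensional Euclidean space, from every list with the prescribed Gram matrix.

**Lemma 3.4.** *Let $d\ge2$. Run a method which is universal in $\mathbb R^d$ on a recurrent sequence of cuts containing the trivial cut. Suppose that $S$ is bounded and has nonempty interior. Then $u^k\to\bar u\in S$, and $x^k\to\bar u$ along the idle iterations.*

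*Proof.* The sequence $\{u^k\}$ is bounded. Let $\bar u\in S$ be one of its cluster points, and suppose that the idle queries do not converge to $\bar u$. Then there is an infinite set $I$ of idle iterations along which
$$\|x^k-\bar u\|\ge c>0,\qquad\frac{x^k-\bar u}{\|x^k-\bar u\|}\to w.$$
We may assume that infinitely many idle iterations lie outside $I$.

Choose $s\in S$ outside the line $\bar u+\mathbb Rw$. Let $\nu$ be the unit vector in the direction of $w+(s-\bar u)/\|s-\bar u\|$. Then $\langle\nu,w\rangle>0$ and $\langle\nu,s-\bar u\rangle>0$. For small $\varepsilon>0$, the half-space $D=\{x:\langle\nu,x-\bar u\rangle\ge\varepsilon\}$ contains $s$, and it contains $x^k$ for all large $k\in I$.

Use $D$ at these iterations. The new sequence is recurrent, has the common solution $s$, and produces the same outputs. Since $\bar u\notin D$, this contradicts universality. Hence the idle queries converge to $\bar u$. This determines $\bar u$, so $\{u^k\}$ has only one cluster point. □

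## 4. Sequences of subspaces

Let $\{F_k\}_{k\ge0}$ be subspaces of a Hilbert space with $\sup_k\dim F_k<\infty$. A *thread* is a sequence $y_k\in F_k$ with $\sum_k\|y_{k+1}-y_k\|<\infty$. The limits of threads form a linear subspace $L(F)$. Threads with linearly independent limits have linearly independent terms for large $k$, so $\dim L(F)\le\sup_k\dim F_k$.

Threads restrict the isometries of Lemma 3.3. Suppose that, for $i\le l<k$, the isometry $U_l$ is defined at $y_l$ and $y_{l+1}$, and $U_{l+1}y_{l+1}=U_ly_{l+1}$. Then
$$\|U_ky_k-U_iy_i\|\le\sum_{l=i}^{k-1}\|y_{l+1}-y_l\|.\tag{4.1}$$
Lemma 4.1 will let us construct a point outside $L(F)$ without knowing the future subspaces. Lemmas 4.2 and 4.3 will let us move such a point.

**Lemma 4.1.** *Fix $m\ge1$. To each finite sequence $F_0,\dots,F_k$ of subspaces of dimension at most $m$ one can assign a number $\Phi_k\in[0,1]$ with the following property. Along every infinite sequence of such subspaces, $\Phi_k$ is nondecreasing, and there is $c>0$ such that, with $\Phi_\infty=\lim_k\Phi_k$,*
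$$\operatorname{dist}(y,F_k)\le c\|y\|(\Phi_\infty-\Phi_k)$$
*for all $y\in L(F)$ and all large $k$.*

*Proof.* For $1\le r\le m$ and $i\le k$, let
$$\Lambda^{r,i}_k=\inf\Big\{\sum_{j=i}^{k-1}\|Y_{j+1}-Y_j\|:\ Y_j:\mathbb R^r\to F_j\text{ is an isometry for }i\le j\le k\Big\},$$
where $\inf\varnothing=\infty$. Put $\Lambda^{r,i}_k=0$ for $k<i$. These quantities are nondecreasing in $k$. Define
$$\Phi_k=\sum_{r=1}^m\sum_{i=0}^\infty2^{-r-i-1}\big(1-e^{-\Lambda^{r,i}_k}\big).$$

Consider an infinite sequence, and let $r=\dim L(F)$. We may assume $r\ge1$. Take threads converging to an orthonormal basis of $L(F)$. The Gram–Schmidt process is Lipschitz near an orthonormal system. Applying it to these threads, we find $i$ such that $\Lambda_k:=\Lambda_k^{r,i}$ has a finite limit $\Lambda_\infty$.

For each $j$, the isometries from $\mathbb R^r$ into $F_j$ form a compact set. A diagonal argument therefore gives isometries $Y_j:\mathbb R^r\to F_j$, $j\ge i$, with $\sum_{j\ge i}\|Y_{j+1}-Y_j\|\le\Lambda_\infty$. Their limit $Y$ maps $\mathbb R^r$ isometrically into $L(F)$, and hence onto it. For $k\ge i$, the terms with $j<k$ contribute at least $\Lambda_k$ to the sum. Thus
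$$\|Y-Y_k\|\le\Lambda_\infty-\Lambda_k\le2^{r+i+1}e^{\Lambda_\infty}(\Phi_\infty-\Phi_k),$$
which proves the assertion. □

Let $P$ be the orthogonal projection onto $L(F)$. Fix $q\notin L(F)$ and put $\rho=\|q-Pq\|>0$. On the closed unit ball $B$, define
$$\sigma(a)=\langle Pa,q\rangle+\rho\sqrt{1-\|Pa\|^2}.\tag{4.2}$$
This is a uniformly continuous function of $Pa$.

**Lemma 4.2.** *Let $k\ge0$, $a\in B$ and $\varepsilon>0$. There is an eventually constant sequence $a_k=a,a_{k+1},\dots$ in $B$ such that $a_j-a_{j-1}\perp F_j$ for all $j>k$, and whose final value $b$ satisfies $\langle b,q\rangle>\sigma(a)-\varepsilon$.*

*Proof.* First let $\|a\|<1$. Put $D_k=\{a\}$ and $D_j=(D_{j-1}+F_j^\perp)\cap B$ for $j>k$. These sets are convex and contain $a$. Let $h_j(y)=\sup_{b\in D_j}\langle b,y\rangle$. It suffices to prove that $h:=\sup_nh_n(q)\ge\sigma(a)$.

The set $D_{j-1}+F_j^\perp$ meets the interior of $B$. Its support function equals $h_{j-1}$ on $F_j$ and $+\infty$ elsewhere. Fenchel duality gives
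$$h_j(y)=\min_{y'\in F_j}\big(h_{j-1}(y')+\|y-y'\|\big).$$
So for each $n>k$ there are points $y_j\in F_j$, depending on $n$, such that
$$\langle a,y_{k+1}\rangle+\sum_{j=k+1}^{n-1}\|y_{j+1}-y_j\|+\|q-y_n\|\le h.\tag{4.3}$$
As $h\le\|q\|$, this implies $(1-\|a\|)\|y_{k+1}\|\le2\|q\|$. It then bounds all the $y_j$ independently of $n$.

By the triangle inequality, (4.3) remains true when the finite sequence is truncated. A diagonal argument now gives a single sequence $y_j\in F_j$, $j>k$, which satisfies (4.3) for every $n$. It has finite length, so its limit $y$ lies in $L(F)$, and
$$\langle a,y\rangle+\|q-y\|\le h.$$
The unit vector $w=Pa+\rho^{-1}\sqrt{1-\|Pa\|^2}\,(q-Pq)$ satisfies $\langle w,y\rangle=\langle a,y\rangle$. Therefore
$$h\ge\langle w,y\rangle+\langle w,q-y\rangle=\sigma(a).$$

Now let $\|a\|=1$. If $a\in F_j$ for all $j>k$, then $a\in L(F)$ and $\sigma(a)=\langle a,q\rangle$, so the constant sequence works. Otherwise take $j>k$ with $a\notin F_j$. Keep the value $a$ up to the index $j-1$, and put $a_j=a-t(a-P_{F_j}a)$ with small $t>0$. Then $\|a_j\|<1$. The first case and the continuity of $\sigma$ complete the proof. □

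**Lemma 4.3.** *Let $F\subset V$ be subspaces with $\dim V\le d-1$, and let $U:F\to\mathbb R^d$ be an isometry. Suppose that $\ell\in\mathbb R^d$ is a unit vector, $\|a\|\le1$, and $\langle\ell,Uy\rangle=\langle a,y\rangle$ for all $y\in F$. Then $U$ extends to an isometry of $V$ into $\mathbb R^d$ for which this identity holds on $V$.*

*Proof.* Consider the unit vector $\tilde a=(P_Va,\sqrt{1-\|P_Va\|^2})$ in $V\oplus\mathbb R$. For $y\in F$ and $t\in\mathbb R$, we have $\|y+t\tilde a\|=\|Uy+t\ell\|$. Thus $y+t\tilde a\mapsto Uy+t\ell$ is a well defined isometry. Extend it to $V\oplus\mathbb R$, whose dimension is at most $d$, and restrict the extension to $V$. □

## 5. The lower bound for deterministic methods

Let $m\ge1$ and $d\ge m+3$. Suppose, for a contradiction, that some deterministic method with $m$ vectors is universal in $\mathbb R^d$. We first construct a run of this method in $\ell^2$. We then move the run into $\mathbb R^d$ and make its sequence of cuts recurrent.

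Take a subspace $X_0\subset\ell^2$ of dimension $d-1$, and an initial list in $X_0$ with the prescribed Gram matrix. Let $e_0,e_1,\dots$ be orthonormal vectors orthogonal to $X_0$, and put $X_n=X_0+\operatorname{span}\{e_1,\dots,e_n\}$. The run will be orthogonal to $e_0$. Let $\Phi_k$ be the numbers assigned to its subspaces $M_0,\dots,M_k$ by Lemma 4.1.

**Construction 5.1.** Put $k_{-1}=k_0=0$ and $p_0=0$. After stage $n$ we shall have a point $p_n\in X_n$ and cuts $(\nu_j,\beta_j)$, $j<k_n$, such that
$$\nu_j\in X_n,\qquad\langle\nu_j,p_n\rangle>\beta_j.\tag{5.1}$$
Stage $n\ge1$ has three steps. Write $\kappa=k_{n-1}$.

**Step 1: copies.** Choose a subspace $G\subset X_{n-1}$ of dimension $d-1$ containing $M_\kappa$ and $p_{n-1}$. Let $R_\kappa$ be the identity on $M_\kappa+\mathbb Rp_{n-1}$. For $j=\kappa-1,\dots,0$, choose an isometry
$$R_j:V_j+\mathbb Rp_{n-1}\to G$$
which agrees with $R_{j+1}$ on $M_{j+1}+\mathbb Rp_{n-1}$. This is possible because $m+2\le d-1$. Call $(R_j\nu_j,\beta_j)$ the *copy* of cut $j$. Since $R_j$ fixes $p_{n-1}$,
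$$\langle R_j\nu_j,p_{n-1}\rangle=\langle\nu_j,p_{n-1}\rangle.\tag{5.2}$$

**Step 2: new cuts.** Put
$$p_n=p_{n-1}+t_ne_n,\qquad t_n=\big(4^{-n}+\Phi_{k_{n-1}}-\Phi_{k_{n-2}}\big)^{1/2}.\tag{5.3}$$
Take an orthonormal basis $b_1,\dots,b_{d-1}$ of $G$. The *new cuts* of stage $n$ are
$$\nu=\frac{\pm b_l\pm e_n}{\sqrt2},\qquad\beta=\langle\nu,p_n\rangle-2^{-n},$$
for all $l$ and all choices of signs. In the $d$-dimensional space $G'=G+\mathbb Re_n$, consider the intersection of the copies and the new cuts. It contains $p_n$ in its interior, and lies within distance $\sqrt{2d}\,2^{-n}$ of $p_n$.

**Step 3: continuation.** Run the method in $G'$ from $R_0v^0$, beginning with the copies of cuts $0,\dots,\kappa-1$. After that, repeat the following cycle forever: these copies in the same order, then the new cuts, then the trivial cut. This is a recurrent sequence.

By Lemma 3.3(i), this run reaches iteration $\kappa$ with the same list and the same earlier Gram matrices as the run under construction. From there on it is therefore a continuation of that run. By Lemma 3.4, there is an idle iteration $i_n$, after at least one full cycle, such that
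$$\|x^{i_n}-p_n\|\le2\sqrt d\,2^{-n},\qquad\|u^{i_n}-p_n\|\le2\sqrt d\,2^{-n}.\tag{5.4}$$
Append the cuts of iterations $\kappa,\dots,i_n$ to the run under construction, and put $k_n=i_n+1$. Property (5.1) is preserved. This ends stage $n$.

Since $\sum_nt_n^2<\infty$, the points $p_n$ converge to $q=\sum_nt_ne_n$. By (5.4),
$$x^{i_n}\to q,\qquad u^{i_n}\to q.\tag{5.5}$$
Put
$$x^*=q+e_0,\qquad F_k=M_k+\mathbb Rx^*.$$
By (5.1), $\langle\nu_j,x^*\rangle=\langle\nu_j,q\rangle>\beta_j$ for all $j$.

**Lemma 5.2.** *We have $L(F)=L(M)+\mathbb Rx^*$ and $q\notin L(F)$.*

*Proof.* Let $y_k+c_kx^*$, with $y_k\in M_k$, be a thread of $\{F_k\}$. Its $e_0$-coordinate is $c_k$. Hence $\{c_k\}$ has finite variation and $\{y_k\}$ is a thread of $\{M_k\}$. This gives one inclusion, and the other is immediate. Since $q\perp e_0$, it remains to show that $q\notin L(M)$.

By (5.3), $\|q-p_n\|^2>\Phi_\infty-\Phi_{k_n}$. Also, $M_{k_n}\subset X_n$. If $q\in L(M)$, then Lemma 4.1 gives, for large $n$,
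$$0<\|q-p_n\|\le\operatorname{dist}(q,M_{k_n})\le c\|q\|\,\|q-p_n\|^2.$$
This is impossible, because $p_n\to q$. □

From now on, $P$, $\rho$ and $\sigma$ are those of (4.2) for these $F_k$ and $q$.

**Lemma 5.3.** *There is $\mu>0$ such that*

(i) *$\sigma(\nu_j)\ge\beta_j+3\mu$ for every non-idle $j$;*

(ii) *$\sigma(-\nu_j)\ge-\beta_j+3\mu$ for infinitely many non-idle $j$.*

*Proof.* Let $N=L(F)+\mathbb Rq=L(M)+\mathbb Rq+\mathbb Re_0$. For a unit vector $\nu$, put $\alpha=\langle\nu,q-Pq\rangle/\rho$ and $\delta=\operatorname{dist}(\nu,N)$. Then $1-\|P\nu\|^2=\alpha^2+\delta^2\le1$, and hence
$$\sigma(\nu)-\langle\nu,q\rangle=\rho\big(\sqrt{\alpha^2+\delta^2}-\alpha\big)\ge\frac\rho2\operatorname{dist}(\nu,N)^2.\tag{5.6}$$

Every nontrivial cut of the run is a new cut or a copy of an earlier cut. Tracing copies backwards from iteration $j$, we reach an iteration $i\le j$ at which a new cut is used. Let $n(j)$ be the stage of iteration $i$. By (5.2),
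$$\langle\nu_j,q\rangle=\langle\nu_i,q\rangle=\beta_j+2^{-n(j)}.\tag{5.7}$$

Let $\{y_l\}$ be a thread of $\{M_l\}$ with limit $y$. We claim that
$$|\langle\nu_j,y_j\rangle-\langle\nu_i,y_i\rangle|\le\sum_{l=i}^{j-1}\|y_{l+1}-y_l\|.$$
These estimates add along a chain of copies, so it suffices to consider one copy $\nu_j=R_i\nu_i$, where $i<\kappa\le j$. Then the left side equals $|\langle\nu_j,y_j-R_iy_i\rangle|$. The claim follows from (4.1) and $R_\kappa y_\kappa=y_\kappa$. Consequently,
$$|\langle\nu_j-\nu_i,y\rangle|\le2\sum_{l\ge i}\|y_{l+1}-y_l\|.$$

Apply this to threads converging to a basis of $L(M)$. Since $\nu_j-\nu_i$ is orthogonal to $q$ and $e_0$, we obtain $\|P_N(\nu_j-\nu_i)\|\to0$ as $n(j)\to\infty$, uniformly in $j$.

For $n=n(j)$ we have $|\langle\nu_i,e_n\rangle|=2^{-1/2}$, so
$$\operatorname{dist}(\nu_i,N)\ge|\langle\nu_i,e_n-P_Ne_n\rangle|\ge2^{-1/2}-\|P_Ne_n\|.$$
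Here $P_Ne_n\to0$, because $N$ is finite dimensional. For unit vectors, $\operatorname{dist}(\nu,N)^2=1-\|P_N\nu\|^2$. Hence there is $n_0$ such that $\operatorname{dist}(\nu_j,N)\ge\frac12$ whenever $n(j)>n_0$.

Put $3\mu=\min\{2^{-n_0},\rho/16\}$. Then (5.6) and (5.7) give (i). If $n(j)>n_0$, they also give
$$\sigma(-\nu_j)+\beta_j\ge\rho/8-2^{-n(j)}.$$
Thus (ii) holds at all new cuts of sufficiently late stages. □

**Theorem 5.4.** *Let $m\ge1$ and $d\ge m+3$. For every deterministic method with $m$ vectors in $\mathbb R^d$, there is a recurrent sequence of monotone bifunctions of the form (3.1) such that $S\ne\varnothing$ and*
$$\limsup_{k\to\infty}\operatorname{dist}(u^k,S)>0.$$

*Proof.* Otherwise the method is universal in $\mathbb R^d$, and we have the run constructed above. Put $V_k'=V_k+\mathbb Rx^*$, so that $\dim V_k'\le d-1$. Let $\kappa=k_{n-1}>0$ be the first iteration of a late stage $n$, chosen below. We shall construct isometries
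$$U_k:V_k'\to\mathbb R^d\quad(k\ge\kappa),\qquad U_k=U_{k-1}\text{ on }F_k\quad(k>\kappa).\tag{5.8}$$

*Choice of $\kappa$.* Consider any isometries satisfying (5.8) up to an index $k$. Let $j\in[\kappa,k]$ be non-idle, and put $a=U_k^*U_j\nu_j$, where $U_k^*$ is the adjoint. For a thread $\{y_l\}$ of $\{F_l\}$ with limit $y$,
$$\langle a,y_k\rangle-\langle\nu_j,y_j\rangle=\langle U_j\nu_j,U_ky_k-U_jy_j\rangle.$$
Hence (4.1) gives $|\langle a-\nu_j,y\rangle|\le2\sum_{l\ge\kappa}\|y_{l+1}-y_l\|$. Apply this to threads converging to a basis of $L(F)$. Since $\sigma(a)$ is a uniformly continuous function of $Pa$, we can fix $\kappa$ so large that
$$\sigma(\pm U_k^*U_j\nu_j)\ge\sigma(\pm\nu_j)-\mu\tag{5.9}$$
for all such $j$ and $k$, however the isometries are chosen.

*The first iterations.* Let $G$ and $R_j$ be those of stage $n$, and take an isometry $\iota$ of $G+\mathbb Rx^*$ onto $\mathbb R^d$. Composing with an orthogonal map, we may assume that $\iota R_0v^0$ is the prescribed initial list of the method.

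The cuts of iterations $\kappa,\dots,2\kappa-1$ are the copies of cuts $0,\dots,\kappa-1$. Thus $V_j\subset G$ for $\kappa\le j<2\kappa$, and we let $U_j$ be the restriction of $\iota$ for these $j$. For $j<\kappa$, put $U_j=\iota R_j$ on $V_j$. These maps satisfy the compatibility condition of Lemma 3.3(i).

Write $C_j$ for the cut $(U_j\nu_j,\beta_j)$ in $\mathbb R^d$. Then
$$C_j=C_{\kappa+j}\qquad(j<\kappa).\tag{5.10}$$

*Extension.* Suppose that the isometries have been defined up to $k$. Fix a non-idle $j\in[\kappa,k]$ and a sign. Put $\ell=\pm U_j\nu_j$ and $a=U_k^*\ell$. By Lemma 4.2 and (5.9), there is a sequence $a_k=a,a_{k+1},\dots$ as in that lemma whose final value $b$ satisfies
$$\langle b,q\rangle>\sigma(\pm\nu_j)-2\mu.$$
Since $a_l-a_{l-1}\perp F_l$, Lemma 4.3 lets us define $U_{k+1},U_{k+2},\dots$ successively so that (5.8) holds and
$$\langle\ell,U_ly\rangle=\langle a_l,y\rangle\qquad(y\in V_l').$$
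By (5.5), we can stop at an idle iteration $i>k$ at which both $\langle\ell,U_ix^i\rangle$ and $\langle\ell,U_iu^i\rangle$ exceed $\sigma(\pm\nu_j)-2\mu$.

Fix $j^*\ge\kappa$ as in Lemma 5.3(ii). We have shown that each of the following tasks can be carried out by a finite extension ending at an idle iteration $i$.

- For a given non-idle $j\ge\kappa$, obtain $U_ix^i\in C_j$. This uses the plus sign and Lemma 5.3(i).
- Obtain $\operatorname{dist}(U_iu^i,C_{j^*})>\mu$. This uses the minus sign and Lemma 5.3(ii).

If the index of a task has not yet been reached, we first extend the isometries arbitrarily, subject to (5.8). There are countably many tasks. Carry them out one after another, each infinitely often. This defines all the $U_k$.

*The recurrent sequence.* By Lemma 3.3(i), the run on $\{C_k\}$ has queries $U_kx^k$ and outputs $U_ku^k$. Whenever a task of the first kind for $j$ ends at $i$, replace the trivial cut of iteration $i$ by $C_j$. By Lemma 3.3(ii), the outputs do not change.

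In the resulting sequence every nontrivial cut occurs infinitely often, by the construction and (5.10). So does the trivial cut, which remains at the end of each task of the second kind. Since $U_jx^*=\iota x^*$ for all $j\ge\kappa$, the point $\iota x^*$ belongs to every cut. Yet infinitely many outputs have distance greater than $\mu$ from $C_{j^*}$, and hence from $S$. This contradicts universality. □

Together with Proposition 3.2, this gives the following.

**Corollary 5.5.** *For $d\ge4$, the least number of vectors of a deterministic method which is universal in $\mathbb R^d$ is $d-2$, $d-1$ or $d$.*

## 6. Randomized hybrid proximal point algorithm

In this section $E$ is separable, uniformly convex and uniformly smooth. We fix a recurrent sequence $\{f_k\}_{k\ge0}$ satisfying $A_1$–$A_6$ with a common $\theta$, and assume that $S\ne\varnothing$. Fix $\lambda>\theta$ and $x^0\in E$, and put $\bar x=P_Sx^0$. The hybrid step of [12, Algorithm 6.1], with $\gamma_n=\frac12$, is
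$$Q(x,z)=P_{H(x,z)\cap W(x)}x^0,\qquad W(x)=\{v\in E:\langle v-x,Jx^0-Jx\rangle\le0\}.$$
By (2.1),
$$v\in W(x)\iff\phi(v,x)\le\phi(v,x^0)-\phi(x,x^0).\tag{6.1}$$

Suppose that $S\subset W(x)$ and that $g$ is a member of the family. Then $Q(x,T_gx)$ is well defined by Lemma 2.3, and $S\subset W(Q(x,T_gx))$ by Proposition 2.1. Since $W(x^0)=E$, there is a smallest set $\mathcal T$ which contains $x^0$ and is closed under all the maps $x\mapsto Q(x,T_gx)$. This set is countable, and
$$\phi(\bar x,x)\le\phi(\bar x,x^0)-\phi(x,x^0)\qquad(x\in\mathcal T).\tag{6.2}$$

The next lemma is the usual argument for orders with bounded gaps (compare [5] and [12, Section 6]).

**Lemma 6.1.** $\sup_{x\in\mathcal T}\phi(x,x^0)=\phi(\bar x,x^0)$.

*Proof.* List the members as $g_0,g_1,\dots$, with repetitions if there are finitely many. Let $2^{i(n)}$ be the largest power of $2$ dividing $n+1$. Define
$$y^0=x^0,\qquad z^n=T_{g_{i(n)}}y^n,\qquad y^{n+1}=Q(y^n,z^n).$$
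By (6.2), $\{\phi(y^n,x^0)\}$ and $\{y^n\}$ are bounded. Since $y^{n+1}\in H(y^n,z^n)\cap W(y^n)$, (6.1) gives
$$\phi(y^{n+1},z^n)\le\phi(y^{n+1},y^n)\le\phi(y^{n+1},x^0)-\phi(y^n,x^0)\to0.$$
Therefore $\|y^{n+1}-y^n\|\to0$, $\|z^n-y^n\|\to0$ and $\|Jz^n-Jy^n\|\to0$.

Let $p$ be a weak cluster point of $\{y^n\}$. Each index $i$ is used once in every $2^{i+1}$ consecutive iterations. Hence a subsequence of $\{z^n\}$ with $i(n)=i$ converges weakly to $p$. By (1.1) and $A_6$, we get $p\in S(g_i;K)$. Thus $p\in S$, and
$$\phi(\bar x,x^0)\le\phi(p,x^0)\le\lim_n\phi(y^n,x^0).$$
The opposite inequality follows from (6.2). □

It is therefore enough to visit every point of $\mathcal T$ and keep the one with the largest value of $\phi(\cdot,x^0)$ so far. We return to earlier points by recomputing them.

Let $\{\xi_n\}$ be dense in the unit sphere of $E^*$, let $\tau$ be uniformly distributed in $(0,1)$, and put $\xi=\sum_{n\ge1}\tau^n\xi_n$. For $z\ne0$, the number $\langle z,\xi\rangle$ is a nonzero analytic function of $\tau$, so it has at most countably many zeros. Hence, almost surely,
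$$\xi\ \text{ is injective on the countable set }\ \{T_{f_k}x:x\in\mathcal T,\ k\ge0\}.\tag{6.3}$$

Suppose that $y_0=x^0$ and $y_i=Q(y_{i-1},z_i)$ for $1\le i\le l$, where each $z_i$ equals $T_gy_{i-1}$ for some member $g$. We call
$$(\langle z_1,\xi\rangle,\dots,\langle z_l,\xi\rangle)$$
an *address* of $y_l$. The empty sequence is an address of $x^0$. Under (6.3), an address determines $y_1,\dots,y_l$.

The algorithm stores the six vectors $x^0,\xi,a,b,c,u$ and a catalogue of addresses. The vector $a$ is used to discover addresses, and $b$ to retrace them. The vector $c$ is the next value of $a$, and $u$ is the output. The algorithm also uses a fair coin for each iteration, and random integers $j_1,j_2,\dots$ with $\Pr(j_n=j)=2^{-j-1}$ for $j\ge0$. All the random choices are independent.

**Algorithm 6.2.**

**Initialize:** At iteration $0$, compute $z=T_{f_0}x^0$. Start the catalogue with the empty address $w_0$ and with $w_1=(\langle z,\xi\rangle)$. Put $a:=x^0$, $u:=x^0$, $w:=w_0$ and $n:=1$.

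**Step 1:** Begin round $n$. Let $w_0,\dots,w_{l_n}$ be the catalogue at this moment. Put $c:=x^0$ and $w':=w_0$.

**Step 2:** For $j=1,\dots,l_n$, do the following.

1. Put $b:=x^0$.
2. For each entry $s$ of $w_j$, in order, perform iterations until a match occurs. An iteration takes the next bifunction $f_k$ and tosses the $k$-th coin.
   - On heads, compute $z=T_{f_k}a$ and append the address $(w,\langle z,\xi\rangle)$ to the catalogue.
   - On tails, compute $z=T_{f_k}b$. If $\langle z,\xi\rangle=s$, a match occurs, and we put $b:=Q(b,z)$.
3. If $\phi(b,x^0)>\phi(u,x^0)$, put $u:=b$. If $j=j_n$, put $c:=b$ and $w':=w_j$.

**Step 3:** Put $a:=c$, $w:=w'$ and $n:=n+1$, and return to Step 1.

The output $u^k$ is the value of $u$ when iteration $k$ begins, with $u^0=x^0$. A round retraces all of $w_1,\dots,w_{l_n}$, although only $w_{j_n}$ is needed for the next value of $a$. This makes the timing of the next round independent of $j_n$.

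**Lemma 6.3.** *Almost surely, every round ends and every point of $\mathcal T$ eventually has an address in the catalogue.*

*Proof.* Almost surely, (6.3) holds and every member occurs at infinitely many iterations with heads and at infinitely many with tails. Fix $\xi$ and the coins with these properties. Only the $j_n$ remain random.

By induction, all entries of the catalogue are addresses, and $w$ is an address of $a$. Indeed, while an address is retraced, the member which produced its next entry eventually occurs with tails. So a match occurs. By (6.3), any match gives the correct $z$, whichever member produced it. Thus each round takes a finite, positive number of iterations. Moreover $l_n\to\infty$, since every iteration with heads adds an address.

The set of iterations in a round is determined by its starting time and by the catalogue at that time. The integer $j_n$ affects neither the length of round $n$ nor the addresses appended during that round. It follows by induction that $l_n$ and the set of iterations of round $n+1$ are functions of $j_1,\dots,j_{n-1}$.

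Fix $j\ge0$ and a member $g$. Let $\Omega_n$ be the event that $j\le l_n$ and that round $n+1$ contains an iteration with heads at which $g$ occurs. This event is determined by $j_1,\dots,j_{n-1}$, and it always occurs for infinitely many $n$. On $\Omega_n$, the conditional probability that $j_n=j$ is $2^{-j-1}$.

By the conditional Borel–Cantelli lemma, $\Omega_n\cap\{j_n=j\}$ almost surely occurs for some $n$. During round $n+1$, the vector $a$ is then the point $x$ with address $w_j$. So an address of $Q(x,T_gx)$ enters the catalogue.

There are countably many pairs $(j,g)$. Hence, almost surely, the set of catalogued points contains $x^0$ and is closed under all the maps defining $\mathcal T$. □

**Theorem 6.4.** *Let $E$ be separable, uniformly convex and uniformly smooth. Let $\{f_k\}$ be a fixed recurrent sequence satisfying $A_1$–$A_6$ with a common constant $\theta<\lambda$, and suppose that $S\ne\varnothing$. Then the outputs of Algorithm 6.2 almost surely converge strongly to $P_Sx^0$.*

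*Proof.* The outputs lie in $\mathcal T$, and $\phi(u^k,x^0)$ is nondecreasing. By Lemma 6.3, almost surely every point of $\mathcal T$ is eventually compared with $u$ in Step 2. Lemma 6.1 then gives $\phi(u^k,x^0)\to\phi(\bar x,x^0)$. By (6.2), $\phi(\bar x,u^k)\to0$, and Proposition 2.1 yields $u^k\to\bar x$. □

**Remark 6.5.** In $\mathbb R^d$, the point $Q(b,z)$ is a linear combination of $x^0$, $b$ and $z$, with coefficients determined by their Gram matrix. For each outcome of the random choices, Algorithm 6.2 is therefore a deterministic method with six vectors in the sense of Definition 3.1. Its initial list includes $\xi$. Thus Theorems 5.4 and 6.4 concern the same model. For $d\ge9$, every outcome fails on some consistent recurrent sequence of cuts, while every such sequence is solved by almost every outcome.

## 7. A concrete example

The following example, of a familiar type, shows the difficulty for the plain proximal point method.

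**Example 7.1.** For $n=3,4,\dots$, list the lines through the origin of $\mathbb R^2$ with angles $2\pi j/2^n$, $j=1,\dots,2^n$. Let $\{C_k\}$ be the resulting sequence, and put
$$f_k(x,y)=\operatorname{dist}(y,C_k)-\operatorname{dist}(x,C_k).$$
These bifunctions are monotone, the sequence is recurrent, and $S=\{0\}$.

For $\lambda=1$, the mapping $T_{f_k}$ agrees on the unit disc with the projection onto $C_k$. Starting from $(1,0)$, the iterates $x^{k+1}=T_{f_k}x^k$ circle the origin forever, and
$$\lim_{k\to\infty}\|x^k\|=\prod_{n\ge3}\big(\cos(2\pi/2^n)\big)^{2^n}>0.$$

Theorem 5.4 shows that the usual modifications have counterexamples as well. The Halpern and hybrid methods of [12] use two vectors. Each of them therefore fails on a consistent recurrent system of linear inequalities in $\mathbb R^5$, however its parameters are chosen from the observed inner products. An inertial term or a running average adds one vector, and the resulting method fails in $\mathbb R^6$. By Theorem 6.4, Algorithm 6.2 almost surely solves each of these systems.

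We do not know which of the three values in Corollary 5.5 is correct, or whether Theorem 5.4 remains true when several proximal steps for $f_k$ are allowed at iteration $k$.

## References

[1] C. J. Argue, A. Gupta, and G. Guruganesh, *Dimension-free bounds for chasing convex functions*, arXiv:2005.14058, 2020.

[2] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, arXiv:2404.06720, 2024.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[4] A. Borodin, N. Linial, and M. E. Saks, *An optimal on-line algorithm for metrical task system*, J. ACM **39** (1992), 745–763.

[5] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim. **38** (2000), 538–565.

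[6] K. Fan, *A minimax inequality and applications*, in Inequalities III, 103–113, Academic Press, New York, 1972.

[7] R. Freivalds, *Probabilistic machines can use less running time*, in Information Processing 77, 839–842, North-Holland, Amsterdam, 1977.

[8] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[9] A. N. Iusem and M. Nasri, *Inexact proximal point methods for equilibrium problems in Banach spaces*, Numer. Funct. Anal. Optim. **28** (2007), 1279–1308.

[10] A. N. Iusem and W. Sosa, *On the proximal point method for equilibrium problems in Hilbert spaces*, Optimization **59** (2010), 1259–1274.

[11] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[12] H. Khatibzadeh and V. Mohebbi, *On the proximal point method for an infinite family of equilibrium problems in Banach spaces*, Bull. Korean Math. Soc. **56** (2019), 757–777.

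[13] V. I. Kolobov, S. Reich, and R. Zalas, *Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems*, arXiv:1905.05660, 2019.

[14] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. **223** (2014), 175–186.

[15] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, in Proceedings of the 35th Conference on Learning Theory, 2022.

[16] A. Moudafi, *Proximal point algorithm extended to equilibrium problems*, J. Nat. Geom. **15** (1999), 91–100.

[17] D. N. Osherson, M. Stob, and S. Weinstein, *Systems That Learn*, MIT Press, Cambridge, MA, 1986.

[18] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[19] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

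[20] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[21] M. O. Uba, *A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints*, arXiv:2606.00575, 2026.

[22] J. Yu and M. Blanchard, *Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems*, arXiv:2611.29320, 2026.
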